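\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mo}{\mu_0^{*}}
\newcommand{\md}{\mu_0^{\dagger}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title[Feedback synthesis by weighted quasi-interpolation]{Explicit minmax model predictive control by weighted quasi-interpolation: beyond Lipschitz feedbacks, at nearly optimal cost for regular problems}
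\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{model predictive control, robust control, uniform approximation, dynamic programming, complexity}

\begin{document}

\begin{abstract}
The QuIFS algorithm of Ganguly and Chatterjee approximates the feedback of a nonlinear minmax model predictive control problem within a uniform error $\eps$, provided that the feedback is Lipschitz and that the minmax problem has been solved at every point of a grid. We address both requirements. First, a weighted Gaussian quasi-interpolant attains the error $\eps$ with $O(\eps^{-d})$ nodes on bounded subsets of $\R^d$ whenever the squared increments of the feedback are dominated by a Bregman-type divergence with bounded slopes. This covers all Lipschitz feedbacks and some that are only $\frac12$-H\"older. Recursive feasibility and practical stability hold under the usual terminal conditions. Second, consider smooth plants with bounded constraint sets for which an error bound and a second-order condition hold at every stage, with known constants. For fixed dimensions and horizon, we compute the quasi-interpolant from the problem data, without a minmax solver, in $\eps^{-(d+k)}\operatorname{polylog}(1/\eps)$ operations. Here additive disturbances range over a polytope and $k$ further disturbances over a box. The exponent is optimal for this class: in the worst case, the action at a single state already costs $\Omega(\eps^{-(d+k)})$ evaluations of the data.
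\end{abstract}

\maketitle

\section{Introduction}

Minmax model predictive control (MPC) enforces constraints against every admissible disturbance by solving a finite-horizon game at each sampling instant. The game is posed over feedback policies, and for a nonlinear plant neither player faces a convex problem in general. Solving it in real time is rarely possible, so one would like to compute its feedback in advance.

\subsection*{Background}

A common way to certify an approximate feedback is to make the MPC robust to input errors of size $\eps$ and then to approximate its feedback within $\eps$. Hertneck et al.\ \cite{HKTA} validate the error statistically. Ganguly and Chatterjee \cite{GC} obtain a deterministic guarantee for minmax MPC. Their main theorem says that if the optimal feedback is unique and Lipschitz, then a truncated quasi-interpolant of its grid values (QuIFS) is uniformly $\eps$-close to it and, under terminal conditions, practically stabilizes the plant.

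Other deterministic uniform bounds rest on similar regularity. Set membership approximation \cite{CFM} uses Lipschitz continuity, the kernel method of \cite{TFZ} a norm bound in a reproducing kernel Hilbert space, and the recent neural certificates of \cite{APF} local Lipschitz bounds. Discontinuous feedbacks are treated in \cite{PFP}, with closed-loop guarantees in place of uniform closeness. For convex problems, \cite{JM} interpolates actions over a polytopic approximation of the value function. Lipschitz continuity is a real restriction: it can fail for smooth parametric programs, as in Robinson's example discussed in \cite{MAC}, and it fails for a bilinear minmax problem with quadratic costs (Example~\ref{ex:holder}).

These methods also take the optimal actions at the sample states as given. For nonlinear minmax problems, \cite[\S4.3]{GC} names their computation as an unresolved difficulty. The sequel \cite{GGC} computes them for linear plants and affine disturbance feedback, one state at a time, through a global optimization. Dynamic programming treats all states together. However, under quadratic growth an action error $\eps$ calls for a value error of order $\eps^2$, and the usual first-order interpolation bound then asks for $\eps^{-2d}$ grid points. For one-player problems, max-plus methods \cite{FM,AGL} represent semiconvex value functions to this accuracy by $O(\eps^{-d})$ paraboloids, an order shown to be sharp in \cite{GMQ}. Fast Legendre transforms accelerate the Bellman step for input-affine plants \cite{KM}. These are the closest antecedents of our algorithm, which must in addition handle an opposing player and hard constraints, and return the actions with a uniform guarantee.

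\subsection*{Our contributions}

Theorem~\ref{thm:main} extends the main theorem of \cite{GC} as follows.
\begin{enumerate}[label=(\Alph*),leftmargin=*]
\item \emph{A weaker hypothesis at the Lipschitz rate.} We replace Lipschitz continuity by the existence of a \emph{potential} (Definition~\ref{def:pot}). The uniform error bound and the closed-loop guarantees remain valid, with $O(\eps^{-d})$ nodes on a bounded feasible set. On this class, any scheme that reads only the values of the feedback on a uniform grid needs $\Omega(\eps^{-2d})$ grid points.
\item \emph{No minmax solver.} Assumption~\ref{a:reg} asks for smooth dynamics, semiconvex costs and constraint functions, bounded constraint sets, an error bound and a second-order condition. Under it, we compute the feedback from the data in $\eps^{-(d+k)}\operatorname{polylog}(1/\eps)$ operations and evaluate it in $O(\log^d(1/\eps))$ operations. Here $k$ counts the disturbances that do not enter additively, so $k=0$ for additive polytopic disturbances. The exponent involves neither the horizon nor the number of inputs. Policies are not parametrized, and state constraints are hard and may be nonconvex.
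\item \emph{Optimality.} On the same class, even a randomized algorithm needs $\Omega(\eps^{-(d+k)})$ evaluations to find the action at one state. In the worst case, therefore, the entire feedback costs no more than one minmax solve, up to logarithms. Independent solves on a grid of mesh $O(\eps)$ cost $\Omega(\eps^{-(2d+k)})$.
\end{enumerate}
Item (B) requires more of the data than \cite{GC} does, although it does not require a Lipschitz feedback. Its constants depend on the dimensions and the horizon, and the curse of dimensionality remains.

\subsection*{Organization}

We state the problem in \S\ref{s:prob} and introduce the approximation scheme in \S\ref{s:qi}. The algorithm and the main theorem are in \S\ref{s:main}. Linear plants are treated in \S\ref{s:lin}. Two examples, the second of which proves the lower bound, are in \S\ref{s:ex}. The Appendix records the stability estimate.

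\subsection*{Notation}

We write $[i;j]=\{i,\dots,j\}$, $[a]_+=\max\{a,0\}$, and $|\cdot|$ for the Euclidean norm. The function $\iota_X$ is $0$ on $X$ and $+\infty$ elsewhere. If $V(x)$ is finite, $\partial V(x)$ is the set of \emph{proximal subgradients}: those $\xi$ for which there is $A\ge0$ with $V(y)\ge V(x)+\ip{\xi}{y-x}-A|y-x|^2$ for all $y$.

A function $F$ on a compact convex set is called \emph{semiconvex} if, for some $C$, it is bounded by $C$, it is $C$-Lipschitz, and $F+C|\cdot|^2$ is convex. This property is preserved, with control of $C$, by sums and by suprema of families sharing the same $C$. It is also preserved by composition with an inner map $g$ having a Lipschitz derivative, because $g((1-s)p+sp')$ differs from $(1-s)g(p)+sg(p')$ by $O(s(1-s)|p-p'|^2)$.

\section{Problem formulation}\label{s:prob}

Consider the plant
\begin{equation}\label{e:sys}
x_{t+1}=f(x_t,u_t,w_t),\qquad t=0,1,\dots,
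\end{equation}
with the following data:
\begin{enumerate}[label=(1-\alph*),leftmargin=*]
\item $x_t\in\R^d$, $u_t\in\R^m$, and $w_t$ lies in a compact set $\W$ containing $0$; the map $f$ is continuous and $f(0,0,0)=0$;
\item a closed state constraint set $\M$, a compact input constraint set $\U$ and a compact terminal set $\M_F\subset\M$, each a neighborhood of the origin;
\item a horizon $N$, a stage cost $c(x,u)\ge0$ and a terminal cost $c_F(x)\ge0$, both bounded on bounded sets and zero at the origin.
\end{enumerate}

\subsection{The approximation-ready problem and its Bellman recursion}

Fix $\eps>0$ and let $\V=[-\eps,\eps]^m$. In the \emph{approximation-ready} problem of \cite{GC}, the adversary also chooses an input error $v_t\in\V$:
\begin{equation}\label{e:ocp}
\begin{aligned}
&\inf_{\pi}\ \sup_{(v_t,w_t)_t}\ \sum_{t=0}^{N-1}c(x_t,u_t)+c_F(x_N)\\
&\text{subject to }\ u_t=\pi_t(x_t),\quad x_{t+1}=f(x_t,u_t+v_t,w_t),\\
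&\phantom{\text{subject to }\ }(x_t,u_t+v_t)\in\M\times\U,\quad x_N\in\M_F,
\end{aligned}
\end{equation}
where the constraints must hold for all sequences in $\V\times\W$. As usual, we identify \eqref{e:ocp} with its Bellman recursion, indexed by the number of remaining steps. Put $X_0=\M_F$ and $V_0=c_F+\iota_{\M_F}$. For $t\in[1;N]$, let $Z_t$ be the set of pairs $(x,u)$ such that
\[
(x,u+v)\in\M\times\U\quad\text{and}\quad f(x,u+v,w)\in X_{t-1}\qquad\text{for all }(v,w)\in\V\times\W .
\]
Let $X_t$ be the projection of $Z_t$ to $\R^d$, and set
\[
Q_t(x,u)=\iota_{Z_t}(x,u)+c(x,u)+\sup_{v,w}V_{t-1}\bigl(f(x,u+v,w)\bigr),\qquad V_t(x)=\inf_uQ_t(x,u).
\]
By induction, $V_t$ is bounded on bounded subsets of $X_t$.

\begin{assumption}\label{a:ex}
The set $X_N$ is nonempty, and for each $x\in X_N$ the function $Q_N(x,\cdot)$ has a minimizer. We fix one and call it $\mo(x)$.
\end{assumption}

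We seek an explicit feedback $\md$ with
\begin{equation}\label{e:goal}
|\md(x)-\mo(x)|\le\eps\qquad\text{for all }x\in X_N .
\end{equation}

\section{Quasi-interpolation with weights}\label{s:qi}

A \emph{node} consists of a center $z_j\in\R^d$, an action $u_j\in\R^m$ and a height $a_j\in\R$. Let $\psi(y)=\exp(-|y|^2)$. Given $h,\D,K>0$, put $\tau=Kh^2\D$ and
\begin{equation}\label{e:qi}
\md(x)=\frac{\sum_{j\in\F_x}u_j\,\exp(a_j/\tau)\,\psi\bigl(\frac{x-z_j}{h\sqrt\D}\bigr)}{\sum_{j\in\F_x}\exp(a_j/\tau)\,\psi\bigl(\frac{x-z_j}{h\sqrt\D}\bigr)},
\end{equation}
where $\F_x$ is a finite nonempty set of nodes. With equal heights this is a normalized form of the Gaussian scheme in \cite{GC}. Unequal heights let a node act far from its center, so that evenly spaced centers can resolve a feedback that varies quickly in a small region. Formulas of this shape also occur in entropic optimal transport \cite{PN}.

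\begin{lemma}\label{l:gibbs}
Fix $x\in\R^d$, $u\in\R^m$, $A\in\R$ and $C>0$, and put $\Gamma_j=A+K|x-z_j|^2-a_j$. If $|u_j-u|^2\le C\,\Gamma_j$ for all $j\in\F_x$, then
\[
|\md(x)-u|^2\le C\Bigl(\min_{j\in\F_x}\Gamma_j+\tau\log\#\F_x\Bigr).
\]
\end{lemma}

\begin{proof}
We have $\md(x)=\sum p_ju_j$, where $p_j=\exp(-\Gamma_j/\tau)/\Sigma$ and $\Sigma=\sum\exp(-\Gamma_j/\tau)$. By convexity, $|\md(x)-u|^2\le C\sum p_j\Gamma_j$. Moreover,
\[
\sum p_j\Gamma_j=-\tau\sum p_j\log p_j-\tau\log\Sigma\le\tau\log\#\F_x+\min_j\Gamma_j.\qedhere
\]
\end{proof}

\begin{definition}\label{def:pot}
Let $X\subset\R^d$, $L_0>0$ and $\ell_0\ge0$. A function $\Phi:X\to\R$ is an \emph{$(L_0,\ell_0)$-potential} of $\mu:X\to\R^m$ if there are vectors $\xi(x)$ with $|\xi(x)|\le\ell_0$ such that, for all $x,y\in X$,
\begin{equation}\label{e:pot}
|\mu(y)-\mu(x)|^2\le\Phi(y)-\Phi(x)-\ip{\xi(x)}{y-x}+L_0^2|y-x|^2 .
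\end{equation}
\end{definition}

An $L_0$-Lipschitz map has the potential $\Phi=0$, with $\ell_0=0$. The next proof places the nodes by Minty's parametrization \cite{Min}, in the manner of the classical approximations of convex bodies \cite{Dud,BI}.

\begin{proposition}\label{p:qi}
If $\mu:X\to\R^m$ has an $(L_0,\ell_0)$-potential, then some map of the form \eqref{e:qi} is within $\eps$ of $\mu$ on $X$. If $X\subset[-R,R]^d$, its number of nodes is at most
\begin{equation}\label{e:count}
\Bigl(2+\frac{\sqrt{32d}}{\eps}\Bigl(L_0R+\frac{\ell_0}{4L_0}\Bigr)\Bigr)^d .
\end{equation}
\end{proposition}

\begin{proof}
Put $K=2L_0^2$, $z(x)=x+\xi(x)/(2K)$ and $a(x)=\Phi(x)+K|x-z(x)|^2$. Define
\begin{align*}
\Gamma(y,x)&=\Phi(y)+K|y-z(x)|^2-a(x)\\
&=\Phi(y)-\Phi(x)-\ip{\xi(x)}{y-x}+K|y-x|^2 .
\end{align*}
By \eqref{e:pot}, $\Gamma(y,x)\ge|\mu(y)-\mu(x)|^2+L_0^2|y-x|^2$. Since $\Gamma(x,y)+\Gamma(y,x)=4L_0^2\ip{z(y)-z(x)}{y-x}$, it follows that
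\begin{equation}\label{e:minty}
\Gamma(x,y)\le4L_0^2|z(y)-z(x)|\,|y-x|-L_0^2|y-x|^2\le4L_0^2|z(y)-z(x)|^2 .
\end{equation}

Partition $\R^d$ into half-open cubes of side $h=\eps/(L_0\sqrt{8d})$. For each cube that meets $z(X)$, choose $x_j\in X$ with $z(x_j)$ in that cube, and take the node $(z_j,u_j,a_j)=(z(x_j),\mu(x_j),a(x_j))$. Put $r_0=\ell_0/(2K)$ and $\D=2/\log(2+2r_0/h)$. Let $\F_x$ consist of the nodes whose cubes meet $x+[-r_0,r_0]^d$. Then $\#\F_x\le(2+2r_0/h)^d$, so $\tau\log\#\F_x\le\eps^2/2$.

Let $x\in X$. The node of the cube containing $z(x)$ belongs to $\F_x$, and by \eqref{e:minty} it satisfies $\Gamma(x,x_j)\le4L_0^2dh^2=\eps^2/2$. Lemma~\ref{l:gibbs}, with $u=\mu(x)$, $A=\Phi(x)$ and $C=1$, gives the error bound. Counting the cubes that meet $[-R-r_0,R+r_0]^d$ gives \eqref{e:count}.
\end{proof}

\begin{remark}[Grid values do not suffice]
Let $\mu(x)=h^{-1/2}\dist(x_1,\R\setminus(0,h))$. Let $\Phi$ be a $C^1$ function of $x_1$ that vanishes for $x_1\le0$, has second derivative $2/h$ on $(0,h)$ and is affine beyond. Suppose the segment from $x_1$ to $y_1$ meets $(0,h)$ in length $s$. Then
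\[
|\mu(y)-\mu(x)|^2\le s^2/h\le\Phi(y)-\Phi(x)-\ip{\nabla\Phi(x)}{y-x}.
\]
Thus $\mu$ and the zero map both have $(1,2)$-potentials. They agree on $h\Z^d$ and are at uniform distance $\sqrt h/2$. A scheme that reads only values on $h\Z^d$ therefore needs $h\le16\eps^2$.
\end{remark}

\section{Main result: Algorithm and guarantees}\label{s:main}

We now compute the nodes from the data. The potential will be a multiple of $V_N$.

\begin{assumption}[Regular problems]\label{a:reg}
\leavevmode
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item\label{R1} \emph{Data.} We have $\W=[-1,1]^k\times P$, where $P\subset\R^d$ is a polytope given by its vertices, and
\[
f(x,u,(\omega,p))=g(x,u,\omega)+p,
\]
where $g$ has a locally Lipschitz derivative. The choices $k=0$ and $P=\{0\}$ are allowed. Further, $\M\times\U=\{\phi\le0\}\subset\B:=[-R,R]^{d+m}$ and $\M_F=\{\phi_F\le0\}$. The functions $c,c_F,\phi,\phi_F$ are semiconvex on every cube. We fix a cube $Y\subset\R^d$, centered at $0$, that contains $P$ and all $g(x,u+v,\omega)$ with $(x,u)\in\B$, $v\in[-1,1]^m$ and $\omega\in[-1,1]^k$.
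\item\label{R2} \emph{Error bound.} For some $\sigma$ we have $\dist(\cdot,\M_F)\le\sigma[\phi_F]_+$ on $2Y$ and, for $t\in[1;N]$ and $(x,u)\in\B$,
\[
\dist((x,u),Z_t)\le\sigma\max_{v,w}\max\bigl\{\phi(x,u+v),\,\dist(f(x,u+v,w),X_{t-1})\bigr\}.
\]
\item\label{R3} \emph{Second-order condition.} There are $\ell,\kappa,\gamma>0$ such that the following holds for $t\in[1;N]$. The function $V_t$ is $\ell$-Lipschitz on $X_t$. For each $x\in X_t$, the function $Q_t(x,\cdot)$ has a minimizer $\nu_t(x)$, and
\begin{equation}\label{e:so}
Q_t(y,u)\ge V_t(x)+\ip{\xi}{y-x}-\kappa(1+|\xi|)|y-x|^2+\gamma|u-\nu_t(x)|^2
\end{equation}
for all $\xi\in\partial V_t(x)$ and $(y,u)\in Z_t$.
\end{enumerate}
\end{assumption}

Condition \ref{R2} is a constraint qualification. Inequality \eqref{e:so} is a global second-order sufficient condition in augmented Lagrangian form (compare \cite{Roc}), with $\xi$ as the multiplier of the initial condition. Proposition~\ref{p:suff} derives it from Lipschitz feedbacks with quadratic growth, and also from conditions that allow non-Lipschitz feedbacks.

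From now on a \emph{constant} depends only on $d,m,k,N$, the number of vertices of $P$, and the bounds in Assumption~\ref{a:reg}, those of \ref{R1} being taken on one sufficiently large cube. The letter $C$, the symbol $O(\cdot)$ and the word ``semiconvex'' refer to such constants. The algorithm is given these bounds. An \emph{operation} is a real arithmetic operation, a comparison, a memory access, or an evaluation of $\lfloor\cdot\rfloor$, $\exp$, $\log$, $g$, $c$, $c_F$, $\phi$ or $\phi_F$.

\subsection{Envelope algorithm}\label{s:alg}

The algorithm has four ingredients. Throughout, $h>0$ is smaller than a suitable constant and $\lambda=\log(1/h)$. A \emph{routine} for a function is a deterministic procedure that returns its value at a given point, with error $O(h^2)$, in $O(\lambda^d)$ operations.

\subsubsection{Search}

We need to minimize functions that are convex only up to a constant factor and a small additive error. Related interval searches appear in \cite{AFH} for noisy convex functions and in \cite{BBG} for functions lying between two parabolas.

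\begin{lemma}\label{l:search}
Let $\Psi$ be convex and Lipschitz on a cube in $\R^r$, with $\min\Psi=0$. Suppose that
\begin{equation}\label{e:sand}
\Psi-\delta\le\widetilde F-a\le A\Psi+\delta
\end{equation}
for some unknown $a\in\R$ and $\delta\ge0$. Assume that $r$, $A\ge1$, the side of the cube and the Lipschitz bound are constants. For $\theta\in(0,1]$, one can find with $O((\lambda/\theta)^r)$ evaluations of $\widetilde F$ and further operations a point $\hat y$ such that
\[
|\widetilde F(\hat y)-a|\le(1+\theta)\delta+h^2,\qquad\Psi(\hat y)\le3\delta+h^2 .
\]
The bound on the cost holds even if \eqref{e:sand} fails.
\end{lemma}

\begin{proof}
First let $r=1$, and allow $\Psi^*=\min\Psi$ to be any nonnegative number, attained at $s^*$. Take $n\ge8A$ and repeat the following step $T$ times. Divide the current interval $I$ into $n$ equal parts, let $\hat s$ minimize $\widetilde F$ among the $n+1$ division points, and replace $I$ by $I\cap[\hat s-|I|/4,\hat s+|I|/4]$. Return the best point seen. Its value is at least $a+\Psi^*-\delta$.

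Suppose that $s^*$ is discarded at some step. Then $|\hat s-s^*|>|I|/4$, and some division point $s$ between $s^*$ and $\hat s$ is within $|I|/n$ of $s^*$. With $e=\Psi(\hat s)-\Psi^*$, convexity gives $\Psi(s)\le\Psi^*+4e/n$. Hence
\[
\Psi^*+e-\delta\le\widetilde F(\hat s)-a\le\widetilde F(s)-a\le A\Psi^*+4Ae/n+\delta .
\]
So $e\le2(A-1)\Psi^*+4\delta$, and $\widetilde F(\hat s)-a\le2A\Psi^*+(1+16A/n)\delta$. If $s^*$ is never discarded, the last $\hat s$ is within $O(2^{-T})$ of it. In both cases the value returned is at most
\[
a+2A\Psi^*+\delta',\qquad\delta'=(1+16A/n)\delta+C2^{-T}.
\]

For $r>1$, apply this search in the last coordinate. The partial minimum of $\Psi$ is nonnegative, convex and Lipschitz. The value returned satisfies \eqref{e:sand} relative to it, with $(2A,\delta')$ in place of $(A,\delta)$. Nest $r$ such searches, taking for $n$ and $T$ large constant multiples of $1/\theta$ and $\lambda$. This gives $\widetilde F(\hat y)-a\le(1+\theta)\delta+h^2$. The other bounds follow from \eqref{e:sand}.
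\end{proof}

Unless stated otherwise we take $\theta=1$. We will use the following consequence.

\begin{corollary}\label{c:search}
Let $F$ be semiconvex on a cube of constant dimension and side, with minimum $a$ at $y^*$. Suppose that
\[
|y-y^*|^2\le C(F(y)-a),\qquad F-a\le G-a\le C(F-a).
\]
If $|\widetilde F-G|=O(h^2)$, then the search returns $\hat y$ with $|\widetilde F(\hat y)-a|=O(h^2)$ and $|\hat y-y^*|=O(h)$.
\end{corollary}

\begin{proof}
For a constant $C_1\ge1$, the function $F-a+C_1|\cdot-y^*|^2$ is convex. It lies between $F-a$ and $(1+CC_1)(F-a)$. Divide it by $1+CC_1$ to obtain $\Psi$.
\end{proof}

\subsubsection{Storage of a value function}

Value functions have kinks, so we store their Moreau envelopes. Call $V$ \emph{admissible} if it is finite exactly on a nonempty compact set $X$ inside a cube of constant size centered at $0$, it is $\ell$-Lipschitz on $X$ with values in $[0,M]$, and
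\begin{equation}\label{e:weak}
V(y)\ge V(x)+\ip{\xi}{y-x}-\kappa(1+|\xi|)|y-x|^2\qquad(x,y\in X,\ \xi\in\partial V(x)).
\end{equation}
Here $\ell,\kappa,M$ are positive constants. Under Assumptions~\ref{a:ex} and~\ref{a:reg}, the sets $Z_t$ and $X_t$ are nonempty and compact, and $V_1,\dots,V_N$ are admissible. So is $F+\iota_B$ when $F\ge0$ is semiconvex on such a cube $B$.

Choose a constant $K$ so large that $S:=\sqrt{KM}\ge2\ell$ and $\kappa(1+9S)\le K/2$. For $H\in\{2M,17M\}$ define
\begin{align*}
E(z)&=\min_x\bigl\{V(x)+K|x-z|^2\bigr\},\\
V^H(y)&=\max_z\bigl\{\min\{E(z),H\}-K|y-z|^2\bigr\}.
\end{align*}
Thus $V^H$ is a truncated Lasry--Lions regularization \cite{LL}. Part (ii) below is a quantitative form of a familiar property of prox-regular functions \cite{PR}. Part (iii) shows that the two truncation levels together detect the domain of $V$.

\begin{lemma}\label{l:env}
Let $V$ be admissible.
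\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Every $x\in X$ has a subgradient $\xi_0(x)\in\partial V(x)$ with $|\xi_0(x)|\le2\ell$. The function $\iota_X$ is admissible with the same constants.
\item Suppose $E(z)\le19M$, and let $x_z$ attain the minimum defining $E(z)$. Then $\xi=2K(z-x_z)$ lies in $\partial V(x_z)$ and $|\xi|\le9S$. For all $y$ and $z'$,
\begin{gather}
V(y)+K|y-z|^2\ge E(z)+\tfrac K2|y-x_z|^2,\label{e:grow}\\
|E(z')-E(z)-\ip{\xi}{z'-z}|\le K|z'-z|^2 .\label{e:taylor}
\end{gather}
\item Both functions $V^H$ are nonnegative, semiconvex on every cube, and equal to $V$ on $X$. With $\rho=\dist(y,X)$,
\begin{equation}\label{e:detect}
\min\{S\rho,2M\}\le V^{17M}(y)-V^{2M}(y)\le C\rho .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For $\xi=2K(z-x)$ we have the identity
\begin{equation}\label{e:id}
K|y-z|^2=K|x-z|^2-\ip{\xi}{y-x}+K|y-x|^2 .
\end{equation}

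(i) Let $x_n$ minimize $V+n|\cdot-x|^2$. Then $\xi_n=2n(x-x_n)\in\partial V(x_n)$ by \eqref{e:id} with $n$ in place of $K$. Also $n|x-x_n|^2\le\ell|x-x_n|$, so $|\xi_n|\le2\ell$ and $x_n\to x$. Passing to the limit in \eqref{e:weak} along a subsequence gives $\xi_0(x)$. If $\zeta\in\partial\iota_X(x)$, then $\xi_0(x)+s\zeta\in\partial V(x)$ for $s>0$. Divide the corresponding inequality \eqref{e:weak} by $s$ and let $s\to\infty$ to obtain \eqref{e:weak} for $\iota_X$.

(ii) The inclusion follows from \eqref{e:id}, and $|\xi|\le2\sqrt{KE(z)}\le9S$. Adding \eqref{e:weak} and \eqref{e:id} gives \eqref{e:grow}. Write $\Delta=z'-z$. Testing $E(z')$ with $x_z$ gives the upper estimate in \eqref{e:taylor}. For the lower one, \eqref{e:grow} shows that $V(y)+K|y-z'|^2$ is at least
\[
E(z)+\ip{\xi}{\Delta}+K|\Delta|^2+\tfrac K2|y-x_z|^2-2K|y-x_z||\Delta|\ \ge\ E(z)+\ip{\xi}{\Delta}-K|\Delta|^2 .
\]

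(iii) The definitions give $\min\{E,H\}\le V^H\le\min\{V,H\}$, and $V^H+K|\cdot|^2$ is a supremum of affine functions. A maximizer $z$ satisfies $|y-z|\le\sqrt{H/K}$, so $V^H$ is $2\sqrt{KH}$-Lipschitz.

Let $\xi\in\partial V(x)$ satisfy $|\xi|\le2\sqrt{K(H-M)}$, and put $z=x+\xi/(2K)$. By \eqref{e:weak} and \eqref{e:id}, $E(z)=V(x)+|\xi|^2/(4K)\le H$. Therefore
\begin{equation}\label{e:low}
V^H(y)\ge V(x)+\ip{\xi}{y-x}-K|y-x|^2 .
\end{equation}
Taking $\xi=\xi_0(x)$ and $y=x$ gives $V^H=V$ on $X$. The upper bound in \eqref{e:detect} now follows from the Lipschitz bounds.

If $K\rho^2\ge4M$, then $E(y)\ge4M$, so $V^{17M}(y)\ge4M$, whereas $V^{2M}(y)\le2M$. Otherwise $K\rho\le2S$, and we may assume $\rho>0$. Let $x\in X$ be nearest to $y$, so that $\zeta=(y-x)/\rho\in\partial\iota_X(x)$. The subgradient $\xi_0(x)+7S\zeta$ has norm at most $8S$, so \eqref{e:low} gives $V^{17M}(y)\ge V(x)+4S\rho$. The Lipschitz bound gives $V^{2M}(y)\le V(x)+3S\rho$.
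\end{proof}

A \emph{table} of $V$ with mesh $h$ and error $\delta$ is a family $(a_j)_{j\in\Z^d}$ with
\[
|a_j-\min\{E(jh),19M\}|\le\delta .
\]
When $jh$ lies outside a suitable cube of constant size we take $a_j=19M$, so only $O(h^{-d})$ entries are stored.

\begin{lemma}\label{l:read}
Given such a table and $\theta\in(0,1]$, one can compute $V^H(y)$ with error $(1+\theta)\delta+O(h^2)$ in $O((\lambda/\theta)^d)$ operations. The computation also returns a point $\hat z$ with
\begin{equation}\label{e:zhat}
V^H(y)+K|y-\hat z|^2-\min\{E(\hat z),H\}=O(\delta+h^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $\widetilde E$ be the multilinear interpolant of the table. The function $\sqrt E$ is $\sqrt K$-Lipschitz. Hence, for small $h$, if $E(z)\le18M$ then $E\le19M$ at the vertices of the grid cell of $z$, and \eqref{e:taylor} gives $|\widetilde E(z)-E(z)|\le\delta+Kdh^2$. If $E(z)>18M$, then $E\ge17M$ at these vertices, and $\widetilde E(z)\ge17M-\delta$. In both cases
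\[
|\min\{\widetilde E(z),H\}-\min\{E(z),H\}|\le\delta+Kdh^2 .
\]
Consider $\Psi(z)=V^H(y)+K|y-z|^2-\min\{E(z),H\}$. It is convex, since $K|\cdot|^2-E$ is a supremum of affine functions. On $y+\sqrt{H/K}\,[-1,1]^d$ it is Lipschitz and has minimum $0$. Apply Lemma~\ref{l:search} to $\widetilde F(z)=K|y-z|^2-\min\{\widetilde E(z),H\}$, with $a=-V^H(y)$.
\end{proof}

\subsubsection{The worst case over the polytope}

The adversary's problem is not concave, and a grid search over $P$ for each table entry would square the cost. We instead decompose $P$ into a short Minkowski sum of finite sets, as is done for structuring elements in mathematical morphology \cite{BB}, and rebuild the table after each summand.

\begin{lemma}\label{l:dil}
Let $F\ge0$ be semiconvex on $2Y$. From a routine for $F$ one can build, in $O(h^{-d}\lambda^{5d+1})$ operations, a routine for $y\mapsto\max_{p\in P}F(y+p)$ on $Y$.
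\end{lemma}

\begin{proof}
Let $P_0$ be the vertex set of $P$, and let $\vartheta=d/(d+1)$. Every point of $P$ is a convex combination of at most $d+1$ vertices, one of which has weight at least $1-\vartheta$. Thus $P=(1-\vartheta)P_0+\vartheta P$. On $Y_i=(1+\vartheta^i)Y$ define $F_0=F$ and
\[
F_{i+1}(y)=\max_{p\in P_0}F_i\bigl(y+(1-\vartheta)\vartheta^ip\bigr).
\]
All the $F_i$ are nonnegative and semiconvex with the bounds of $F$. For $y\in Y$,
\[
\max_{p\in P}F(y+p)=\max_{p\in\vartheta^iP}F_i(y+p)=F_i(y)+O(\vartheta^i).
\]
It therefore suffices to produce a routine for $F_I$, where $I=O(\lambda)$ and $\vartheta^I\le h^2$.

Use Lemmas~\ref{l:search} and~\ref{l:read} with $\eta=h/\sqrt\lambda$ in place of $h$ and with $\theta=1/\lambda$. Suppose that $F_i$ can be evaluated with error $\delta_i$ in $O(\lambda^{2d})$ operations. The recursion then evaluates $F_{i+1}$ with the same error. Each entry of a table of $F_{i+1}+\iota_{Y_{i+1}}$ is obtained by minimizing the convex function $F_{i+1}+K|\cdot-j\eta|^2$ over $Y_{i+1}$. So we get a table with error $(1+\theta)\delta_i+\eta^2$ in $O(\eta^{-d}\lambda^{4d})$ operations.

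By Lemmas~\ref{l:env}(iii) and~\ref{l:read}, this table alone evaluates $F_{i+1}$ on $Y_{i+1}$ in $O(\lambda^{2d})$ operations, with error
\[
\delta_{i+1}\le(1+1/\lambda)^2\delta_i+C\eta^2 .
\]
The constants do not depend on $i$. As $I=O(\lambda)$, all errors are $O(\delta_0+\lambda\eta^2)=O(h^2)$. Reading the last table with $\theta=1$ gives the routine.
\end{proof}

\subsubsection{One step of the recursion}

Define
\[
\overline V_0=c_F,\quad D_0=[\phi_F]_+,\qquad\overline V_t=V_t^{2M},\quad D_t=(\iota_{X_t})^{17M}\quad(t\ge1).
\]
By \ref{R1}, \ref{R2} and Lemma~\ref{l:env}, these functions are nonnegative and semiconvex on $2Y$. On $X_t$ we have $\overline V_t=V_t$ and $D_t=0$, and on $2Y$ we have $\dist(\cdot,X_t)\le CD_t$. On $\B$ put
\begin{align*}
q_t(x,u)&=c(x,u)+\max_{v,w}\overline V_{t-1}\bigl(f(x,u+v,w)\bigr),\\
r_t(x,u)&=\max_{v,w}\max\bigl\{\phi(x,u+v),\,D_{t-1}\bigl(f(x,u+v,w)\bigr)\bigr\}.
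\end{align*}
The two maxima are taken separately because the disturbance that violates a constraint need not be the most costly one. Both functions are semiconvex, and by \ref{R2},
\begin{equation}\label{e:qr}
q_t=Q_t\ \text{ and }\ r_t=0\ \text{ on }Z_t,\qquad\dist(\cdot,Z_t)\le Cr_t\ \text{ on }\B .
\end{equation}
Let $E_t$ denote the envelope $E$ of $V_t$.

\begin{lemma}\label{l:step}
Suppose $\eps=O(h)$. From routines for $\overline V_{t-1}$ and $D_{t-1}$ on $2Y$ one can build, in $O(h^{-(d+k)}\lambda^{5d+m})$ operations:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item a table of $V_t$ with mesh $h$ and error $O(h^2)$, together with actions $u_j$ such that $|u_j-\nu_t(x_{jh})|=O(h)$ whenever $E_t(jh)\le19M$;
\item routines for $\overline V_t$ and $D_t$.
\end{enumerate}
The ratio $\eps/h$ affects the bound on the cost, but not the bounds on the errors.
\end{lemma}

\begin{proof}
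Apply Lemma~\ref{l:dil} to $\overline V_{t-1}$ and $D_{t-1}$. This disposes of the maxima over $p$. For the maxima over $(v,\omega)$, cut $\V\times[-1,1]^k$ into $O(h^{-k})$ boxes with sides at most $h$. On each box, a semiconvex function exceeds its largest vertex value by $O(h^2)$. Thus $q_t$ and $r_t$ can be evaluated with error $O(h^2)$ in $O(h^{-k}\lambda^d)$ operations.

(i) For a grid point $z=jh$ in the stored range, consider on $\B$
\[
F(x,u)=q_t(x,u)+K|x-z|^2+\Lambda r_t(x,u).
\]
Let $\bar y=(\bar x,\bar u)\in Z_t$ be nearest to $y=(x,u)$. The first two terms of $F$ are Lipschitz. By \eqref{e:qr}, for a large constant $\Lambda$,
\begin{equation}\label{e:pen}
F(y)\ge Q_t(\bar y)+K|\bar x-z|^2+|y-\bar y| .
\end{equation}
Hence $\min F=E_t(z)$. Run the search on the computed values of $F$. Let $a_j$ be the smaller of $19M$ and the value returned, and let $u_j$ be the action component of the point returned.

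If $E_t(z)>19M$, every computed value is at least $19M-O(h^2)$, so $a_j$ is accurate. If $E_t(z)\le19M$, apply \eqref{e:so} at $x_z$ with the subgradient of Lemma~\ref{l:env}(ii), and add \eqref{e:id}. This gives, for every $(\bar x,\bar u)\in Z_t$,
\begin{equation}\label{e:joint}
Q_t(\bar x,\bar u)+K|\bar x-z|^2\ge E_t(z)+\tfrac K2|\bar x-x_z|^2+\gamma|\bar u-\nu_t(x_z)|^2 .
\end{equation}
Put $y^*=(x_z,\nu_t(x_z))$. Since $\B$ is bounded, \eqref{e:pen} and \eqref{e:joint} yield $|y-y^*|^2\le C(F(y)-E_t(z))$. Corollary~\ref{c:search}, with $G=F$, proves (i). The cost is $O(h^{-d}\lambda^{d+m}\cdot h^{-k}\lambda^d)$.

(ii) By Lemma~\ref{l:read}, the table gives routines for $\overline V_t$ and for $\Delta_t=V_t^{17M}-V_t^{2M}$. It remains to tabulate $\iota_{X_t}$, whose envelope is $K\dist(\cdot,X_t)^2$. By \eqref{e:detect} and Lemma~\ref{l:env}(iii), both $\Delta_t$ and $D_t$ lie between positive constant multiples of $\dist(\cdot,X_t)$ on $[-R,R]^d$. On this cube put
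\[
F(x)=K|x-z|^2+\Lambda D_t(x),\qquad G(x)=K|x-z|^2+\Lambda'\Delta_t(x).
\]
For a large constant $\Lambda$ we have $F(x)\ge K|\bar x-z|^2+|x-\bar x|$, where $\bar x\in X_t$ is nearest to $x$. So $a:=\min F=K\dist(z,X_t)^2$ and $F-a\ge\dist(\cdot,X_t)$. Choose the constant $\Lambda'$ so that $G\ge F$. Then $G-F\le C\dist(\cdot,X_t)$, whence $G-a\le C(F-a)$.

We cannot yet evaluate $F$, but we can search on $G$. If $a\le19M$, then \eqref{e:grow} for $\iota_{X_t}$ gives quadratic growth of $F$ as in (i), and Corollary~\ref{c:search} returns $a$ with error $O(h^2)$. If $a>19M$, all computed values are at least $19M-O(h^2)$. We obtain a table of $\iota_{X_t}$ in $O(h^{-d}\lambda^{2d})$ operations, and Lemma~\ref{l:read} turns it into a routine for $D_t$.
\end{proof}

\subsection{Approximation, stability and complexity guarantees}

For the closed loop we use the terminal conditions of \cite{GC}, with the terminal feedback understood to obey the input constraint of \eqref{e:ocp}.

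\begin{assumption}\label{a:stab}
There are a map $\mu_F:\M_F\to\U$, a number $b>0$ and $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that $c(x,u)\ge\alpha_1(|x|)$ on $X_N\times\U$ and, for all $x\in\M_F$,
\[
(x,\mu_F(x))\in Z_1,\qquad Q_1(x,\mu_F(x))\le c_F(x)+b,\qquad c_F(x)\le\alpha_2(|x|).
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Consider problem \eqref{e:ocp} with the data \textup{(1-a)--(1-c)}, and let Assumption~\ref{a:ex} hold.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $\mo$ has an $(L_0,\ell_0)$-potential, in particular if it is Lipschitz, then a feedback $\md$ of the form \eqref{e:qi} satisfies \eqref{e:goal}. If $X_N\subset[-R,R]^d$, its number of nodes is bounded by \eqref{e:count}.
\item Let Assumption~\ref{a:stab} hold and let $\md$ satisfy \eqref{e:goal}. For all $x\in X_N$ and $w\in\W$ we have $\md(x)\in\U$, $x^+:=f(x,\md(x),w)\in X_N$, and
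\begin{equation}\label{e:desc}
V_N(x^+)\le V_N(x)-\alpha_1(|x|)+b .
\end{equation}
If $X_N$ is bounded, the closed loop is practically input-to-state stable on $X_N$, with the estimate \eqref{e:isps}.
\item Let Assumption~\ref{a:reg} hold and let $\eps\le\frac12$. Then $\mo$ has a potential for which $L_0$ and $\ell_0$ are constants. Algorithm~\ref{alg} computes a feedback of the form \eqref{e:qi} that has $O(\eps^{-d})$ nodes and satisfies \eqref{e:goal}, in
\[
O\bigl(\eps^{-(d+k)}\log^{5d+m}(1/\eps)\bigr)
\]
operations. Evaluating this feedback takes $O(\log^d(1/\eps))$ operations and no evaluation of the data.
\item For every $d\ge1$, $k\ge0$ and $\eps\le\frac1{36}$ there is a finite family of problems with $m=1$ and $N=2$ that satisfy Assumptions~\ref{a:ex}, \ref{a:reg} and~\ref{a:stab} with bounds independent of $\eps$, and that have the following property. Fix $x\in[-1,0]^d$. Suppose a randomized algorithm learns the member of the family only through pointwise evaluations of the data, and on each member returns $\mo(x)$ within $\eps$ with probability at least $\frac23$. Then on one member, the same for all $x$, it makes at least $\frac13(48\eps)^{-(d+k)}$ evaluations in expectation.
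\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (a) is Proposition~\ref{p:qi}.

For (b) we follow the standard argument \cite{LMHA,GC}. Assumption~\ref{a:stab} gives $X_0\subset X_1$ and $V_1\le V_0+b$. The recursion is monotone, so $X_{t-1}\subset X_t$ and $V_t\le V_{t-1}+b$ for every $t$. By \eqref{e:goal}, $v=\md(x)-\mo(x)$ lies in $\V$. Since $(x,\mo(x))\in Z_N$, we get $\md(x)\in\U$, $x^+\in X_{N-1}\subset X_N$, and
\[
V_N(x^+)\le V_{N-1}(x^+)+b\le V_N(x)-c(x,\mo(x))+b .
\]
This proves \eqref{e:desc}. The Appendix derives \eqref{e:isps} from it.

We turn to (c). Inequality \eqref{e:so} with $\xi=\xi_0(x)$ and $y=x$ shows that the minimizer is unique, so $\mo=\nu_N$. With $u=\nu_N(y)$, it shows that $V_N/\gamma$ is a potential, with $L_0^2=\kappa(1+2\ell)/\gamma$ and $\ell_0=2\ell/\gamma$.

Let $h=c_*\eps$, where the constant $c_*>0$ will be fixed last. The data provide routines for $\overline V_0$ and $D_0$. Applying Lemma~\ref{l:step} for $t=1,\dots,N$ yields, at the stated cost, a table $(a_j)$ of $V_N$ with error $\delta=O(h^2)$ and actions $u_j$. Keep the nodes $(jh,u_j,a_j)$ with $j\in J:=\{j:a_j\le18M\}$. For small $c_*$ we have $\delta<M$, so $E_N(jh)\le19M$ for $j\in J$.

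Fix $x\in X_N$ and put $\Gamma(z)=V_N(x)+K|x-z|^2-E_N(z)\ge0$. For $j\in J$, inequality \eqref{e:joint} at $(x,\mo(x))$ gives $\gamma|\mo(x)-\nu_N(x_{jh})|^2\le\Gamma(jh)$. Define
\[
\Gamma_j=V_N(x)+\delta+h^2+K|x-jh|^2-a_j .
\]
Then $h^2\le\Gamma_j-\Gamma(jh)\le2\delta+h^2$. Together with Lemma~\ref{l:step}(i), this gives
\begin{equation}\label{e:act}
|u_j-\mo(x)|^2\le C\,\Gamma_j\qquad(j\in J).
\end{equation}

Read the table at $x$ with $H=2M$, as in Lemma~\ref{l:read}. Let $\F_x$ be the set of the $2^d$ vertices of a grid cell containing the point $\hat z$ returned. Since $V_N^{2M}(x)=V_N(x)$, \eqref{e:zhat} gives
\[
\Gamma(\hat z)=O(h^2),\qquad E_N(\hat z)\le V_N(x)+K|x-\hat z|^2\le2M+O(h^2).
\]
As $\sqrt{E_N}$ is Lipschitz, $\F_x\subset J$ for small $c_*$. By \eqref{e:taylor}, the multilinear interpolant of $\Gamma$ at $\hat z$ is at most $\Gamma(\hat z)+2Kdh^2$. Hence $\min_{j\in\F_x}\Gamma_j=O(h^2)$.

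Take $\D=1/\log\#J$, so that $\tau\log\#\F_x\le Kh^2$. Lemma~\ref{l:gibbs} and \eqref{e:act} give $|\md(x)-\mo(x)|\le Ch$, where $C$ does not depend on $c_*$. Choosing $c_*$ small enough for the preceding steps, and at most $1/C$, proves \eqref{e:goal}. The online work is one reading of the table and a sum of $2^d$ terms.

Assertion (d) is proved in Example~\ref{ex:lower}.
\end{proof}

\begin{algo}[Envelope synthesis]\label{alg}
\leavevmode
\begin{description}
\item[Data] $g,c,c_F,\phi,\phi_F$, the vertices of $P$, the bounds of Assumption~\ref{a:reg}, and $\eps$.
\item[Initialize] Set $h=c_*\eps$, $\overline V_0=c_F$ and $D_0=[\phi_F]_+$.
\item[Recursion] For $t=1,\dots,N$, take the worst case of $\overline V_{t-1}$ and $D_{t-1}$ over $P$ (Lemma~\ref{l:dil}). Then tabulate $V_t$ and $\iota_{X_t}$ (Lemma~\ref{l:step}).
\item[Output] The table of $V_N$ and the actions $u_j$.
\item[Online] Read the table at $x$ to find $\F_x$, and apply \eqref{e:qi}.
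\end{description}
\end{algo}

\begin{remark}
The proof of (c) remains valid for any larger set $\F_x\subset J$. Taking $\F_x=J$ gives a real analytic feedback satisfying \eqref{e:goal}, at the price of summing over all nodes.
\end{remark}

\subsection{Discussion}

The first case below relates \ref{R3} to the hypothesis of \cite{GC}: it suffices to impose that hypothesis at every horizon up to $N$ and to make uniqueness quantitative. The third case is a condition on the data alone.

\begin{proposition}\label{p:suff}
Let $X_N\ne\emptyset$, and let \ref{R1} and \ref{R2} hold. Then \ref{R3} holds in each of the following cases, with constants determined by the bounds assumed.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For each $t\in[1;N]$ there is a Lipschitz minimizer $\nu_t$ on $X_t$, and $Q_t(x,u)\ge V_t(x)+2\gamma|u-\nu_t(x)|^2$ on $Z_t$.
\item For each $t\in[1;N]$, $V_t$ is Lipschitz on $X_t$ and the extended-valued function $Q_t(x,u)+\kappa|x|^2-\gamma|u|^2$ is convex.
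\item The sets $\M=\M_F$ and $\U$ are convex, $f(\M\times\U\times\W)\subset\M$, and $c(x,u)=c_0(x)+\varrho|u|^2$, where $\varrho$ exceeds a threshold determined by $N$ and the other data.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We argue by induction on $t$. The construction of $q_t$ and $r_t$, and \eqref{e:qr}, use \ref{R3} only at earlier stages. So $V_t(x)=q_t(x,\nu_t(x))$ is Lipschitz on $X_t$. For $x,y\in X_t$ and $s\in(0,1)$, let $p_s=(1-s)(x,\nu_t(x))+s(y,\nu_t(y))$. Semiconvexity gives $r_t(p_s)\le Cs|y-x|^2$. By \eqref{e:qr}, some $(x_s,u_s)\in Z_t$ is within $Cs|y-x|^2$ of $p_s$. Semiconvexity of $q_t$ then gives
\[
V_t(x_s)\le V_t(x)+s\bigl(V_t(y)-V_t(x)\bigr)+Cs|y-x|^2 .
\]
For fixed $\xi\in\partial V_t(x)$ we also have, as $s\to0$,
\[
V_t(x_s)\ge V_t(x)+s\ip{\xi}{y-x}-Cs|\xi|\,|y-x|^2-o(s).
\]
Comparing the two and dividing by $s$ yields \eqref{e:weak}. Finally,
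\[
2|u-\nu_t(y)|^2\ge|u-\nu_t(x)|^2-C|y-x|^2,
\]
so the growth hypothesis at $y$ gives \eqref{e:so}.

(ii) Minimizers exist because $Q_t$ is continuous on the compact set $Z_t$. The function $V_t+\kappa|\cdot-x|^2$ is convex, and every $\xi\in\partial V_t(x)$ is a subgradient of it at $x$. Hence $(x,\nu_t(x))$ minimizes $Q_t(y,u)+\kappa|y-x|^2-\ip{\xi}{y-x}$. Subtracting $\gamma|u-\nu_t(x)|^2$ leaves a convex function with the same directional derivatives at that point. The point is therefore still a minimizer, which gives \eqref{e:so}.

(iii) Here $X_t=\M$ and $Z_t=\M\times\{u:u+\V\subset\U\}$. Suppose that $V_{t-1}$ is Lipschitz on $\M$ and becomes convex on adding a quadratic, with bounds independent of $\varrho$. Then $Q_t-\varrho|u|^2$ is Lipschitz on $Z_t$ and becomes convex on adding $\kappa_t(|x|^2+|u|^2)$, again with bounds independent of $\varrho$. If $\varrho\ge\kappa_t+1$, the function $Q_t+\kappa_t|x|^2-|u|^2$ is convex. So $V_t+\kappa_t|\cdot|^2$ is convex, and $V_t$ inherits the Lipschitz bound. By induction, (ii) applies when $\varrho\ge1+\max_t\kappa_t$.
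\end{proof}

\begin{remark}[Scope of the complexity bound]
Problem \eqref{e:ocp} depends on $\eps$. Theorem~\ref{thm:main}(c) holds for each $\eps$, and it is a rate as $\eps\to0$ when the bounds of Assumption~\ref{a:reg} are uniform in $\eps$, as they are in \S\ref{s:lin} and \S\ref{s:ex}. Our error estimate loses a constant factor at every stage, so we do not claim polynomial dependence on $N$. Without Assumption~\ref{a:reg}, part (a) is an existence statement whose construction needs the potential and the optimal actions.
\end{remark}

\section{Linear MPC}\label{s:lin}

For linear plants the regularity assumptions follow from the data. The proof uses neither piecewise affinity nor Lipschitz continuity of the feedback.

\begin{corollary}
Let $f(x,u,w)=Ax+Bu+w$, and let $\M,\M_F,\U,\W$ be polytopes. Suppose that $c_F$ and $c(x,u)-\gamma|u|^2$ are convex for some $\gamma>0$. For every $\eps\le\frac12$ with $X_N\ne\emptyset$, Assumptions~\ref{a:ex} and~\ref{a:reg} hold with $k=0$ and with bounds independent of $\eps$. Hence Algorithm~\ref{alg} achieves \eqref{e:goal} in $O(\eps^{-d}\log^{5d+m}(1/\eps))$ operations. Under Assumption~\ref{a:stab}, Theorem~\ref{thm:main}\textup{(b)} applies to its output.
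\end{corollary}

\begin{proof}
Take for $\phi$ and $\phi_F$ the maxima of the affine functions defining the polytopes. Then \ref{R1} holds. By induction and Fourier--Motzkin elimination, $Z_t$ and $X_t$ are defined by linear inequalities in which only the right-hand sides depend on $\eps$.

Hoffman's lemma \cite{Hof} states that the distance from a point to a nonempty polyhedron $\{y:Gy\le\beta\}$ is at most $C_G$ times its largest constraint violation, where $C_G$ depends only on the matrix $G$. The inequalities of $Z_t$ are the worst cases, over $(v,w)$, of those of $\M\times\U$ and $X_{t-1}$. A violation of one of the latter is bounded by a constant times the distance to $X_{t-1}$. This gives \ref{R2}.

Apply Hoffman's lemma also to the sections of $Z_t$. If $(x,u)\in Z_t$ and $y\in X_t$, there is $u'$ with $(y,u')\in Z_t$ and $|u'-u|\le C|y-x|$. By induction, $Q_t$ is Lipschitz on $Z_t$ and $V_t$ on $X_t$. Also by induction, $V_t$ and $Q_t-\gamma|u|^2$ are convex. Proposition~\ref{p:suff}(ii) completes the proof.
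\end{proof}

\section{Examples}\label{s:ex}

In both examples $\M=\M_F$ and $\U$ are boxes, and $f(\M\times\U\times\W)\subset\M$. Thus $Z_t=\M\times[-1+\eps,1-\eps]$. With $\phi$ and $\phi_F$ the largest violations of the coordinate bounds, \ref{R2} holds with $\sigma=\sqrt{d+1}$. The functions $V_t$ are Lipschitz on $\M$, uniformly in $\eps$.

\subsection{A feedback that is not Lipschitz}

\begin{example}\label{ex:holder}
Let $N=1$, $\eps\le\frac12$, $\M=[-1,1]^2$, $\U=[-1,1]$, $\W=[-\frac12,\frac12]^2$, and
\[
f(x,u,w)=\bigl(\tfrac14(x_1+x_2u),\,0\bigr)+w,\qquad c=|x|^2+u^2,\qquad c_F=|x|^2 .
\]
On $Z_1$,
\[
Q_1(x,u)=|x|^2+u^2+\bigl(\tfrac14|x_1+x_2u|+\tfrac\eps4|x_2|+\tfrac12\bigr)^2+\tfrac14 .
\]
The first component $f_1$ satisfies $|f_1|\le1$, and its Hessian in $(x,u)$ has norm $\frac14$. So the Hessian of $f_1^2$ is at least $-\frac12I$, and $Q_1-\frac34u^2$ is convex. Assumption~\ref{a:reg} holds by Proposition~\ref{p:suff}(ii). Assumption~\ref{a:stab} holds with $\mu_F=0$ and $b=2$.

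Where $x_1+x_2u=0$, the subdifferential of $Q_1(x,\cdot)$ contains $2u+\frac14|x_2|\,[-1,1]$. For $s\in(0,1]$ it follows that
\[
\mo(0,s)=0,\qquad\mo(-s^2/8,s)=s/8 .
\]
Thus $\mo$ is not H\"older of any order above $\frac12$ near the origin, and the theorem of \cite{GC} does not apply. Theorem~\ref{thm:main} gives a uniform $\eps$-approximation with $O(\eps^{-2})$ nodes.
\end{example}

\subsection{A family that is hard at a single state}

\begin{example}[Proof of Theorem~\ref{thm:main}(d)]\label{ex:lower}
We use the classical device of a hidden bump. Let $s=6\eps$, so that $s\le\frac16$ and $s^2\le\eps$. The cube $[\frac12,1]^{d+k}$ contains
\[
n=\lfloor1/(4s)\rfloor^{d+k}\ge(48\eps)^{-(d+k)}
\]
disjoint open balls of radius $s$, with centers $y_1,\dots,y_n$. Put $\chi_0=0$ and
\[
\chi_i(x,\omega)=s^2\bigl[1-|(x,\omega)-y_i|^2/s^2\bigr]_+^2 .
\]
The gradients of these functions are $8$-Lipschitz. For $\chi\in\{\chi_0,\dots,\chi_n\}$ take $N=2$, $\M=[-4,4]^d$, $\U=[-1,1]$, $P=[-2,2]^d$, and
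\begin{gather*}
g(x,u,\omega)=(u+\chi(x,\omega),0,\dots,0),\qquad c_F(x)=[x_1]_+,\\
c(x,u)=u^2+c_0(x),\qquad c_0(x)=1-[1-4|x|^2]_+^2+s\,[x_1-2-\eps+s]_+ .
\end{gather*}
Write $\bar\chi(x)=\max_\omega\chi(x,\omega)$. On $Z_1$ and $\M$, respectively,
\[
Q_1=u^2+u+c_0(x)+\bar\chi(x)+2+\eps,\qquad V_1=c_0+\bar\chi+\tfrac74+\eps .
\]
The successors of any $(x,u)\in Z_2$ cover $[-1,1]^d$, and their largest first coordinate is $u+\eps+\bar\chi(x)+2$. Among successors with first coordinate at most $1$, the maximum of $c_0+\bar\chi$ is $1+\max\chi$. Among those with first coordinate at least $1$, it is $1+s[u+\bar\chi(x)+s]_+$. Therefore
\[
Q_2=u^2+c_0(x)+\tfrac{11}4+\eps+\max\bigl\{\max\chi,\ s(u+\bar\chi(x)+s)\bigr\}.
\]
For $t=1,2$, the function $Q_t+\kappa|x|^2-u^2$ is convex for a $\kappa$ independent of $\eps$ and $\chi$. So Assumptions~\ref{a:ex} and~\ref{a:reg} hold with uniform bounds. Assumption~\ref{a:stab} holds with $\mu_F=0$, $b=5$, $\alpha_1(r)=r^2/(16d)$ and $\alpha_2(r)=r$.

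Let $x\in[-1,0]^d$, so that $\bar\chi(x)=0$. For $\chi_0$ the optimal action minimizes $u^2+s[u+s]_+$ and equals $-3\eps$. For $\chi_i$ with $i\ge1$ it minimizes $u^2+s[u]_+$ and equals $0$. No output is within $\eps$ of both.

Run the algorithm on $\chi_0$ and on $\chi_i$ with the same random bits. The runs coincide unless the first one evaluates $g$ at a point whose $(x,\omega)$ component lies in the $i$th ball. An output within $\eps$ of $-3\eps$ has probability at least $\frac23$ in the first run and at most $\frac13$ in the second. So the run on $\chi_0$ visits each ball with probability at least $\frac13$. The balls are disjoint, and the expected number of evaluations is at least $n/3$. \qed
\end{example}

The hard member $\chi_0$ is the same for every $x\in[-1,0]^d$. Independent calls to such an algorithm at the points of a grid of mesh $O(\eps)$ therefore cost $\Omega(\eps^{-(2d+k)})$ evaluations in total.

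\section{Concluding remarks}

Weights derived from a potential extend uniform quasi-interpolation of MPC feedbacks beyond the Lipschitz class, with the same order of nodes. For regular problems with fixed dimensions and horizon, the weights and actions can be computed from the data at a cost that matches, up to logarithms, the worst-case cost of one minmax solve. The results are theoretical: we have not optimized the constants or implemented the algorithm. We leave open whether additive ellipsoidal disturbances admit the exponent $d$, and under which conditions the cost is polynomial in the horizon.

\appendix
\section{The stability estimate}

In the setting of Theorem~\ref{thm:main}(b), with $X_N$ bounded, we show that
\begin{equation}\label{e:isps}
|x_t|\le\beta(|x_0|,t)+\alpha_1^{-1}(2b_0+2b)
\end{equation}
for all $x_0\in X_N$ and all disturbance sequences, with $\beta\in\mathcal{KL}$ and $b_0$ defined below. This implies the regional practical input-to-state stability estimate used in \cite{GC}.

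Let $\M_F$ contain the ball of radius $r>0$ about the origin. Put
\[
\alpha(s)=\alpha_2(s)+\frac sr\sup_{X_N}V_N,\qquad b_0=\alpha\bigl(\alpha_1^{-1}(2b)\bigr)+Nb .
\]
Since $V_N\le c_F+Nb$ on $\M_F$, we have $\alpha_1(|x|)\le V_N(x)\le\alpha(|x|)+Nb$ on $X_N$. If $V_N(x)>b_0$, then $\alpha_1(|x|)>2b$, and \eqref{e:desc} gives $V_N(x^+)\le V_N(x)-b$. Otherwise $V_N(x^+)\le b_0+b$. By induction,
\[
V_N(x_t)\le\max\{V_N(x_0)-tb,\ b_0+b\}\le[\alpha(|x_0|)-tb]_++b_0+b .
\]
For $a>0$ we have $[a-tb]_+\le a^2/(a+tb)$. Hence \eqref{e:isps} holds with
\[
\beta(s,t)=\alpha_1^{-1}\Bigl(\frac{2\alpha(s)^2}{\alpha(s)+tb}\Bigr)\quad(s>0),\qquad\beta(0,t)=0 .
\]

\end{document}
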